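# A Short Proof of the Null Limit of the CUSUM Penalized Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing, Shang, Miao and Du test for a change in a multivariate density by summing penalized likelihood ratios over the candidate change points. Their main theorem asserts that this sum is asymptotically normal when there is no change. We prove asymptotic normality by completing a square, which traps each minimized likelihood between two explicit integrals. No concentration bound or Bahadur representation for the density estimators is needed, and the range of smoothing parameters is wider than that reached by the original lemmas. The theorem is false with its printed normalization, so we prove it with the correct sign, centering and variance. We also show that the associated change point estimator is within $O_P(1)$ observations of the truth.

*Key words:* convex duality; CUSUM; multivariate change point detection; RKHS

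## 1. Introduction

Many data sequences, such as multichannel brain recordings, may switch at an unknown time from a background distribution $P$ to a post-change distribution $Q$. One first asks whether a switch occurred, and then where. To answer the first question at a prescribed level, one needs the null distribution of a test statistic.

Methods for this problem are either parametric or nonparametric. The parametric theory is surveyed in Chen and Gupta [2012]. Nonparametric methods have been built on empirical distribution functions [Zou et al., 2014], graphs [Chen and Zhang, 2015] and kernels [Arlot et al., 2019]. Xing, Shang, Miao and Du, henceforth XSMD, use the penalized likelihood density estimator of Silverman [1982]. Their CUSUM penalized likelihood ratio (CPLR) extends the two-sample test of Xing et al. [2019]. Their Theorem 1 concerns its null limit, and their Theorem 2 concerns localization.

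XSMD approach the null limit through the estimators, following Shang and Cheng [2013] and Yang et al. [2017]. They establish a large deviation bound and a Bahadur representation, both governed by an entropy integral, and then expand the likelihood. Spokoiny [2022] avoids empirical processes whenever the random part of the likelihood is linear in the parameter, as it is for log-densities. His Wilks expansion is centered at the penalized population minimizer and rests on a concentration result for the estimator.

The statistic, however, involves only minimum *values*, and these can be bounded without locating the estimators. Evaluating the likelihood at one trial function gives one bound. Discarding a square and optimizing pointwise gives the other. The two bounds agree to second order. What remains is a quadratic form, which we treat with second and fourth moments and the martingale central limit theorem.

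Several ingredients are borrowed. The use of linearity and the centering at the population minimizer are as in Spokoiny [2022]. The pointwise use of Fenchel's inequality is familiar from divergence estimation [Nguyen et al., 2010]. The martingale treatment of degenerate quadratic forms follows Hall [1984] and de Jong [1987]. For a single split, our quadratic form is close to the kernel Fisher discriminant ratio of Harchaoui et al. [2008], whose normal limit also uses different effective dimensions for centering and scaling. Our contribution is the two-sided bound in Lemma 3 and the proof that it yields.

Our statement differs from the printed one in two respects. We correct the normalization, and we make explicit the conditions on the smoothing parameter. Remarks 1 and 2 show that a correction and some such conditions are unavoidable. All comparisons refer to the main text of the accepted manuscript of XSMD; we have not examined the proofs in its supplement, and we use none of its results.

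Section 2 states the null limit and the lemmas behind it. Section 3 treats localization, and Section 4 gives closing comments. All proofs are in the Supplementary Material appended below.

## 2. Change Point Detection

### 2.1 Model Setup

Let $x_1,\dots,x_n$ be independent observations in $\mathcal X=[0,1]^d$. The hypotheses are
$$H_0:\ x_1,\dots,x_n\sim P,\qquad H_1:\ x_1,\dots,x_{\tau_0}\sim P,\quad x_{\tau_0+1},\dots,x_n\sim Q\ne P.$$
Here $n_0\le\tau_0\le n-n_0$, where $n_0=\lceil\alpha n\rceil$ and $\alpha\in(0,1/2)$ is fixed. There are $N=n-2n_0+1$ candidate change points.

Let $\mathcal H$ be the Sobolev space $H^m(\mathcal X)$ of integer order $m\ge1$. As in XSMD, it is assumed to be a reproducing kernel Hilbert space (RKHS), which means that $2m>d$. The proofs apply equally to its periodic subspace. The densities of $P$ and $Q$ are $p=e^{\eta_p}$ and $q=e^{\eta_q}$, with fixed $\eta_p,\eta_q\in\mathcal H$. They are therefore bounded away from zero and infinity. Under $H_0$ we write $\eta_0=\eta_p$.

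The penalty $J(f)=J(f,f)$ comes from a symmetric nonnegative bilinear form with $\int f^2+J(f)\asymp\|f\|_{H^m}^2$. This covers both the usual roughness penalty and the squared norm of $\mathcal H$. The smoothing parameter $\lambda=\lambda_n\in(0,1]$ is nonrandom. We write $Pf=\int f\,dP$. Positive constants $c,C$ may change from line to line, but do not depend on $n$, $\lambda$ or the split.

### 2.2 The CUSUM Penalized Likelihood Ratio Test

For $B\subset\{1,\dots,n\}$, the penalized negative log-likelihood is
$$\ell_B(\eta)=-\sum_{i\in B}\eta(x_i)+|B|\Big\{\int_{\mathcal X}e^{\eta}\,dx+\frac\lambda2J(\eta)\Big\}.\tag{2.1}$$
The integral has the sign used in Silverman [1982] and in equation (2.4) of XSMD. The opposite sign in their (2.1)–(2.3) would make the functional unbounded below.

For $n_0\le\tau\le n-n_0$, call $B_p=\{1,\dots,\tau\}$, $B_q=\{\tau+1,\dots,n\}$ and $B_0=\{1,\dots,n\}$ *blocks*. Every block has at least $\alpha n$ elements. Define
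$$PLR^\tau=\inf_{\mathcal H}\ell_{B_p}+\inf_{\mathcal H}\ell_{B_q}-\inf_{\mathcal H}\ell_{B_0},\qquad CPLR=\sum_{\tau=n_0}^{n-n_0}PLR^\tau.\tag{2.2}$$
Under the conditions of our theorems, the proofs show that all these infima are finite with probability tending to one.

As in XSMD, let $\Delta=\sum_{\tau=n_0}^{n-n_0}e^\tau(e^\tau)^T$, where
$$e_i^\tau=\sqrt{(n-\tau)/\tau}\quad(i\le\tau),\qquad e_i^\tau=-\sqrt{\tau/(n-\tau)}\quad(i>\tau).$$
We have $\sum_i(e_i^\tau)^2=n$ and $\alpha\le(e_i^\tau)^2\le1/\alpha$. Moreover, $\Delta_{ij}\ge\alpha N$ for $i,j\le n_0$. Hence
$$\operatorname{tr}(\Delta)=nN,\qquad|\Delta_{ij}|\le n/\alpha,\qquad\operatorname{tr}(\Delta^2)\asymp n^4.\tag{2.3}$$

### 2.3 Control of the Type-I Error

Equip $\mathcal H$ with the inner product
$$\langle f,g\rangle=V(f,g)+\lambda J(f,g),\qquad V(f,g)=P(fg).$$
Denote its norm by $\|\cdot\|$ and its reproducing kernel by $K$, so that $\langle K_x,f\rangle=f(x)$. We keep the eigensystem assumption of XSMD.

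**Assumption 1.** *There are $\xi_\nu\in\mathcal H$ and $\rho_\nu\ge0$ with $V(\xi_\nu,\xi_{\nu'})=\delta_{\nu\nu'}$ and $J(\xi_\nu,\xi_{\nu'})=\rho_\nu\delta_{\nu\nu'}$, such that $f=\sum_{\nu\ge1}V(f,\xi_\nu)\xi_\nu$ in $\mathcal H$ for every $f\in\mathcal H$.*

Then $K_x=\sum_\nu\xi_\nu(x)\xi_\nu/(1+\lambda\rho_\nu)$. For independent $X,X'\sim P$, define
$$\theta=\sum_\nu\frac1{1+\lambda\rho_\nu}=\mathbb EK(X,X),\qquad h^{-1}=\sum_\nu\frac1{(1+\lambda\rho_\nu)^2}=\mathbb EK(X,X')^2.\tag{2.4}$$

We use three deterministic lemmas. The first records standard facts about Sobolev spaces.

**Lemma 1.** *Under Assumption 1, $h\asymp\lambda^{d/(2m)}$ and $h^{-1}\le\theta\le\sup_xK(x,x)\le C/h$. In particular, $\|f\|_\infty\le Ch^{-1/2}\|f\|$, and $\lambda/h\to0$ as $\lambda\to0$.*

For $g\in\mathcal H$, put
$$L_g(\eta)=\int_{\mathcal X}(e^\eta-\eta e^g)\,dx+\frac\lambda2J(\eta).$$
This is the expected loss per observation when the density is $e^g$. The second lemma is a standard convexity argument; compare Spokoiny [2022, Proposition 2.1].

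**Lemma 2.** *For every $M$ there are $c_M,C_M>0$ with the following property. If $g,s\in\mathcal H$, $\|g\|_{H^m}\le M$ and $r:=\sqrt\lambda+\|s\|\le c_M\sqrt h$, then $L_g-\langle s,\cdot\rangle$ has a unique minimizer $\eta$, and $\|\eta-g\|\le C_Mr$.*

For the null limit we need only $g=\eta_0$ and $s=0$. For small $\lambda$, the functional $L=L_{\eta_0}$ then has a nonrandom minimizer $\eta_\lambda=\eta_0+b$ with
$$\|b\|\le C\sqrt\lambda,\qquad\|b\|_\infty\le C\sqrt{\lambda/h}\le1/2.\tag{2.5}$$
The third lemma replaces the analysis of the estimators.

**Lemma 3.** *Suppose that (2.5) holds. For every $s\in\mathcal H$ with $\|s\|_\infty\le1/2$,*
$$\inf_{\eta\in\mathcal H}\{L(\eta)-\langle s,\eta\rangle\}=L(\eta_\lambda)-\langle s,\eta_\lambda\rangle-\tfrac12\|s\|^2-R(s),$$
*where $|R(s)|\le C\,P(|s|^3+|b|s^2)$.*

When this expansion is inserted in (2.2), the constant and linear terms cancel exactly. The quadratic terms give the following limit.

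**Theorem 1.** *Let $m\ge1$ and let Assumption 1 hold. Suppose that $\lambda\to0$ and $nh^2\to\infty$. Then under $H_0$,*
$$\frac{-2n\,CPLR-\theta\operatorname{tr}(\Delta)}{\sqrt{2\operatorname{tr}(\Delta^2)\,h^{-1}}}\ \xrightarrow{d}\ N(0,1).\tag{2.6}$$

Thus the test that rejects when the left side of (2.6) exceeds the normal quantile $z_{1-\gamma}$ has asymptotic level $\gamma$.

**Remark 1 (the printed normalization).** XSMD state that
$$\{2\,CPLR-\operatorname{tr}(\Delta)h^{-1}\}\big/\sqrt{2\operatorname{tr}(\Delta)h^{-1}}$$
tends to $N(0,1)$. Since $\ell_{B_0}=\ell_{B_p}+\ell_{B_q}$, every $PLR^\tau$ is nonpositive. The printed ratio is therefore always negative and cannot have this limit.

Changing the sign or scale of $CPLR$ does not repair it. The ratio of scale to center in (2.6) is of order $\sqrt h$. By the convergence of types theorem, every valid normalization of every multiple of $CPLR$ has a ratio of that order. In the printed formula the order is $\sqrt h/n$, or $\sqrt{h/n}$ if the $e^\tau$ are rescaled to unit length. The same theorem shows that (2.6) is the only correct normalization, up to an overall sign and asymptotic equivalence.

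**Remark 2 (the smoothing parameter).** The printed theorem states no condition on $\lambda$, but it is derived from Lemmas 1 and 2 of XSMD. In their notation, those lemmas assume $c_K^2\sqrt M\,rh^{-1/2}A(h)\le1/2$ and give the failure probability $2\exp(-Mthr^2)$, with $t\le n$. Here $c_K^2=h\sup_xK(x,x)\asymp1$, and the definition of $A$ gives $A(h)\ge ch^{-(2m-1)/(4m)}$. Hence
$$Mthr^2\le Cnh^{3-1/(2m)}.$$
Their failure probability can therefore vanish only if $nh^{3-1/(2m)}\to\infty$. This is strictly stronger than $nh^2\to\infty$, a condition also used in Xing et al. [2019, Lemma 3.4]. Theorem 1 needs no undersmoothing, and it covers the choice $\lambda\asymp n^{-2m/(2m+d)}$ of XSMD for all $2m>d$.

The condition $\lambda\to0$ is necessary, because the left side of (2.6) is at least $-Ch^{-1/2}$. Some lower bound on $\lambda$ is necessary too, as Section S4 shows.

## 3. Change Point Localization

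The change point is estimated by any
$$\widehat\tau\in\operatorname*{argmin}_{n_0\le\tau\le n-n_0}\Big\{\inf_{\mathcal H}\ell_{B_p}+\inf_{\mathcal H}\ell_{B_q}\Big\}.$$
Theorem 2 of XSMD gives the rate $(nh)^{-1}+\lambda$ for $|\widehat\tau-\tau_0|/n$. In the setting above, our Lemma 2 and the strong law of large numbers improve this to $1/n$.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\lambda\to0$ and $nh^2\to\infty$. Then under $H_1$, $\widehat\tau-\tau_0=O_P(1)$.*

The same rate is known for other nonparametric estimators [Dümbgen, 1991, Ben Hariz et al., 2007, Zou et al., 2014]. Theorem 2 plays no part in the proof of Theorem 1.

## 4. Discussion

The proof of Theorem 1 rests on two features of the likelihood: the data enter linearly, and the only nonquadratic term is the integral of a scalar convex function. As a result, the remainder in Lemma 3 is controlled by a sample average, whose moments can be bounded one point at a time. Remainders bounded in expectation can be added over the splits, so no exponential tail bound is required.

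The theorems concern exact minimization over $\mathcal H$ with nonrandom $\lambda$. The constants $\theta$ and $h$ depend on $P$ through $V$, as $h$ does in XSMD, and we do not analyze their replacement by estimates. We also do not claim that $nh^2\to\infty$ is the weakest sufficient condition.

## Supplementary Material

### S1 Proofs of the Lemmas

Throughout, $\phi(u)=e^u-1-u$.

**Proof of Lemma 1.** Put $\delta=\lambda^{1/(2m)}\le1$. Since $2m>d$, Sobolev's inequality on the unit cube states that $\|f\|_\infty^2\le C\{\int f^2+\sum_{|\beta|=m}\int(\partial^\beta f)^2\}$ [Adams and Fournier, 2003]. Rescaling it to a subcube of side $\delta$ containing $x$ gives
$$f(x)^2\le C\delta^{-d}\Big\{\int f^2+\lambda\|f\|_{H^m}^2\Big\}\le C\delta^{-d}\|f\|^2.$$
Taking $f=K_x$ and using (2.4), we get $h^{-1}\le\theta\le\sup_xK(x,x)\le C\delta^{-d}$.

Conversely, take $k=\lfloor1/\delta\rfloor^d$ disjointly supported translates of a fixed smooth bump rescaled to width $\delta$. On their span, $\lambda J(f)\le C_0V(f,f)$ for a constant $C_0$. At least $k$ indices $\nu$ must satisfy $\lambda\rho_\nu\le C_0$. Otherwise some nonzero $f$ in the span would be $V$-orthogonal to all the corresponding $\xi_\nu$, and would have $\lambda J(f)>C_0V(f,f)$. Thus $h^{-1}\ge k/(1+C_0)^2\ge c\delta^{-d}$. ∎

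**Proof of Lemma 2.** The increment of $L_g-\langle s,\cdot\rangle$ from $g$ to $g+f$ is
$$\int e^g\phi(f)\,dx+\frac\lambda2J(f)+\lambda J(g,f)-\langle s,f\rangle.$$
If $\|f\|_\infty\le1$, then $\phi(f)\ge f^2/3$. By Cauchy–Schwarz, the increment is then at least $c_1\|f\|^2-C_1r\|f\|$, with constants depending on $M$.

For small $c_M$, Lemma 1 gives $\|f\|_\infty\le1$ on the sphere $\|f\|=2C_1r/c_1$, so the increment is positive there. A continuous convex function attains its minimum on a closed ball of a Hilbert space. Here that minimum is interior, hence global, and strict convexity makes the minimizer unique. ∎

**Proof of Lemma 3.** The derivative of $L$ vanishes at $\eta_\lambda$, so
$$L(\eta_\lambda+f)-L(\eta_\lambda)=P\{e^b\phi(f)\}+\frac\lambda2J(f).$$
Define $R(s)$ by the identity in the lemma. Writing out $\langle s,f\rangle$ and $\|s\|^2$ and completing the square in $J$, we obtain
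$$R(s)=\sup_{f\in\mathcal H}\Big[P\Big\{sf-e^b\phi(f)-\frac{s^2}2\Big\}-\frac\lambda2J(f-s)\Big].$$
For a lower bound, take $f=s$. For an upper bound, drop the last term and maximize the integrand pointwise, using
$$\sup_{u\in\mathbb R}\{vu-\phi(u)\}=\psi(v):=(1+v)\log(1+v)-v\qquad(v>-1).$$
Since $|se^{-b}|\le\sqrt e/2<5/6$, this gives
$$P\Big\{\frac{s^2}2-e^b\phi(s)\Big\}\ \le\ R(s)\ \le\ P\Big\{e^b\psi(se^{-b})-\frac{s^2}2\Big\}.$$
On $[-5/6,5/6]$, both $\phi(v)$ and $\psi(v)$ equal $v^2/2+O(|v|^3)$. Also $e^{\pm b}=1+O(|b|)$. Both integrands are therefore bounded in absolute value by $C(|s|^3+|b|s^2)$. ∎

### S2 Proof of Theorem 1

Take $n$ so large that $nh\ge1$ and (2.5) holds. Put $a_{ij}=\Delta_{ij}/n$ and $\sigma^2=2h^{-1}\sum_{i,j}a_{ij}^2$. By (2.3),
$$|a_{ij}|\le C,\qquad\sum_ia_{ii}=N,\qquad\sigma^2\asymp n^2/h.$$
We must show that $(-2\,CPLR-N\theta)/\sigma\xrightarrow{d}N(0,1)$.

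Let $\mu=\mathbb EK_{x_1}$. Then $\langle\mu,f\rangle=Pf$, so $\|\mu\|\le1$. The elements $Z_i=K_{x_i}-\mu$ are independent and centered, and
$$\|Z_i\|^2\le C/h,\qquad\mathbb E\langle Z_i,f\rangle^2=\operatorname{Var}f(x_i)\le\|f\|^2.\tag{S.1}$$
If $f$ is nonrandom and $\|f\|^2\le C/h$, both the absolute value and the variance of $\langle Z_i,f\rangle$ are at most $C/h$. For such $f$ and nonrandom weights $|w_i|\le C$, expanding the fourth power gives
$$\mathbb E\Big\langle\sum_{i\le n}w_iZ_i,\,f\Big\rangle^4\le C\Big(\frac{n^2}{h^2}+\frac n{h^3}\Big)\le\frac{Cn^2}{h^2}.\tag{S.2}$$

*Step 1: reduction to a quadratic form.* For a block $B$, let $S_B=|B|^{-1}\sum_{i\in B}Z_i$. Then
$$\ell_B(\eta)=|B|\{L(\eta)-\langle S_B,\eta\rangle\}.$$
Doob's $L^2$ inequality gives $\mathbb E\max_{k\le n}\|\sum_{i\le k}Z_i\|^2\le4\sum_{i\le n}\mathbb E\|Z_i\|^2\le Cn/h$. Each block sum is a difference of two partial sums, so
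$$\mathbb E\max_B\|S_B\|^2\le C/(nh).\tag{S.3}$$
By Lemma 1 and Markov's inequality, the event $\Omega=\{\max_B\|S_B\|_\infty\le1/2\}$ has probability at least $1-C/(nh^2)$, which tends to one.

On $\Omega$, apply Lemma 3 to the three blocks in $PLR^\tau$. The constant and linear terms cancel, because $\tau S_{B_p}+(n-\tau)S_{B_q}=nS_{B_0}$. The quadratic terms contribute to $-2PLR^\tau$ the amount
$$\tau\|S_{B_p}\|^2+(n-\tau)\|S_{B_q}\|^2-n\|S_{B_0}\|^2=\frac{\tau(n-\tau)}n\|S_{B_p}-S_{B_q}\|^2=\frac1n\Big\|\sum_ie_i^\tau Z_i\Big\|^2.$$
Their sum over $\tau$ is $T=\sum_{i,j}a_{ij}\langle Z_i,Z_j\rangle$.

For the remainders, (S.2) with $f=K_x$ gives $\mathbb ES_B(x)^4\le C(nh)^{-2}$ for every $x$. Also $P|b|\le\|b\|\le C\sqrt\lambda$. Hölder's inequality and Fubini's theorem yield
$$\mathbb E\{|R(S_B)|1_\Omega\}\le C\{(nh)^{-3/2}+\sqrt\lambda\,(nh)^{-1}\}.$$
There are $3N$ remainders, each with a coefficient of size at most $2n$. Therefore
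$$\frac{\mathbb E\{|-2\,CPLR-T|\,1_\Omega\}}\sigma\le C\Big\{\frac1{\sqrt{nh^2}}+\sqrt{\frac\lambda h}\Big\}\to0.$$
It remains to show that $(T-N\theta)/\sigma\xrightarrow{d}N(0,1)$.

*Step 2: normality of the quadratic form.* By (2.4) and (S.1), the diagonal part $\sum_ia_{ii}\|Z_i\|^2$ has mean $N(\theta-\|\mu\|^2)=N\theta+o(\sigma)$. Its variance is at most $Cn/h^2=o(\sigma^2)$. It therefore equals $N\theta+o_P(\sigma)$.

The off-diagonal part is $\sum_jD_j$, where
$$D_j=2\Big\langle\sum_{i<j}a_{ij}Z_i,\ Z_j\Big\rangle$$
are martingale differences. Let $U_j=\mathbb E(D_j^2\mid x_1,\dots,x_{j-1})$. The martingale central limit theorem [Billingsley, 1995, Theorem 35.12], with Lyapunov's condition in place of Lindeberg's, gives $\sum_jD_j/\sigma\xrightarrow{d}N(0,1)$ provided that
$$\sigma^{-4}\sum_j\mathbb ED_j^4\to0\qquad\text{and}\qquad\sigma^{-2}\sum_jU_j\xrightarrow{P}1.$$

For the first condition, apply (S.2) conditionally on $Z_j$, with $f=Z_j$ and with weights vanishing for $i\ge j$. This gives $\sum_j\mathbb ED_j^4\le Cn^3/h^2=o(\sigma^4)$.

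For the second condition, we compute a mean and a variance. The difference
$$K(x_1,x_2)-\langle Z_1,Z_2\rangle=\mu(x_1)+\mu(x_2)-\|\mu\|^2$$
has $L^2$ norm at most 3. Hence $\mathbb E\langle Z_1,Z_2\rangle^2\sim h^{-1}$ by (2.4). Since $\sum_ia_{ii}^2=O(n)$,
$$\sum_j\mathbb EU_j=2\sum_{i\ne j}a_{ij}^2\,\mathbb E\langle Z_1,Z_2\rangle^2\sim\sigma^2.$$

Let $\Sigma$ be the covariance operator of $Z_1$, which has norm at most one by (S.1). Then
$$U_j=4\sum_{i,k<j}a_{ij}a_{kj}\langle\Sigma Z_i,Z_k\rangle.$$
The variables $\langle\Sigma Z_i,Z_k\rangle$, $i\le k$, are pairwise uncorrelated, because the $Z_i$ are independent and centered. By (S.1), their second moments are at most $C/h^2$ when $i=k$, and at most $\mathbb E\|\Sigma Z_i\|^2\le C/h$ when $i<k$. Thus $\operatorname{Var}U_j\le C(n/h^2+n^2/h)\le Cn^2/h$, and
$$\operatorname{Var}\Big(\sum_jU_j\Big)\le n\sum_j\operatorname{Var}U_j\le\frac{Cn^4}h\le Ch\,\sigma^4=o(\sigma^4).$$
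Chebyshev's inequality gives the second condition. ∎

### S3 Proof of Theorem 2

Let $g_t=\log\{(1-t)p+tq\}$ for $0\le t\le1$. We use the composition inequality of Moser [1966]: if $u\in H^m$ takes values in a compact interval $I$ and $\Phi$ is smooth near $I$, then $\|\Phi(u)\|_{H^m}\le C_{\Phi,I}(1+\|u\|_{H^m})$. Applied first to $\exp$ and then to $\log$, it gives $\sup_t\|g_t\|_{H^m}<\infty$.

Keep the inner product defined by $P$, put $Z_i=K_{x_i}-\mathbb EK_{x_i}$, and define $S_B$ as before. Since $\|Z_i\|^2\le C/h$, the bound (S.3) still holds. If $t_B$ is the fraction of post-change indices in the block $B$, then $\ell_B=|B|\{L_{g_{t_B}}-\langle S_B,\cdot\rangle\}$. By Lemma 2, with probability tending to one all blocks have minimizers $\widehat\eta_B$, and
$$\max_B\|\widehat\eta_B-g_{t_B}\|=O_P\{\sqrt\lambda+(nh)^{-1/2}\}=o_P(\sqrt h).$$
Hence $\|\widehat\eta_B-g_{t_B}\|_\infty$ and $\lambda J(\widehat\eta_B)$ tend to zero in probability, uniformly in $B$. It follows that
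$$\varepsilon_n:=\max_{i,B}\big|\ell_{\{i\}}(\widehat\eta_B)-1+g_{t_B}(x_i)\big|=o_P(1).$$

Suppose that $\widehat\tau=\tau_0+k$ with $k\ge1$. The left block has $t_B\le1-\alpha$, and the right block has $t_B=1$. Moving the split to $\tau_0$ while keeping the two fitted functions cannot lower the total loss. Only the $k$ observations between the two splits are affected, so
$$W_k:=\min_{0\le t\le1-\alpha}\ \frac1k\sum_{i=\tau_0+1}^{\tau_0+k}(g_1-g_t)(x_i)\le2\varepsilon_n.$$

Extend the post-change observations to an infinite i.i.d. sequence. The law of $(W_k)_{k\ge1}$ then does not depend on $n$. The map $t\mapsto g_t$ is Lipschitz in the supremum norm, so the strong law, applied on finite grids of $t$, gives
$$W_k\to\kappa:=\min_{0\le t\le1-\alpha}\mathrm{KL}\big(Q\,\|\,(1-t)P+tQ\big)>0\quad\text{almost surely}.$$
Consequently,
$$\limsup_{n\to\infty}\Pr(\widehat\tau-\tau_0\ge k_0)\le\Pr\Big(\inf_{k\ge k_0}W_k\le\kappa/2\Big)\to0\qquad\text{as }k_0\to\infty.$$
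For $\widehat\tau<\tau_0$, apply the same argument to $x_{\tau_0},x_{\tau_0-1},\dots$ and the functions $g_0-g_t$ with $\alpha\le t\le1$. ∎

### S4 An Example for Remark 2

Take $d=m=1$, $J(\eta)=\int(\eta')^2$ and $\lambda=n^{-3}$. Let $M=\max\eta$. Since $|\eta(x)-\eta(y)|^2\le J(\eta)|x-y|$, we have $\eta\ge M-1$ on an interval of length $1/\{1+J(\eta)\}$. Thus
$$-\frac{\ell_B(\eta)}{|B|}\le M-\frac{e^{M-1}}{1+J(\eta)}-\frac\lambda2J(\eta)\le\log\{1+J(\eta)\}-\frac\lambda2J(\eta)\le\log\frac2\lambda.$$
Also $\inf\ell_{B_0}\le\ell_{B_0}(0)=n$. Hence $0\le-PLR^\tau\le Cn\log n$, whereas $\theta\asymp h^{-1}\asymp n^{3/2}$ by Lemma 1. The left side of (2.6) therefore tends to $-\infty$.
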